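# The Sample Cost of Certified Model Comparison in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing between two known models on $N$ outcomes, within a factor $c<3$ in total variation (TV), costs $\Theta(N/\log N)$ samples at small fixed additive error. How much of this cost can an untrusted expert remove? We let a prover who knows the population argue that one model is the only acceptable choice. A second threshold then appears, at $1+\sqrt2$. With unlimited communication and small fixed error, the sample cost is constant from this factor upward and is $\Theta(\sqrt N)$ below it. Our main bounds concern a prover who sends $S$ bits before the validation sample is opened. For $1+\sqrt2\le c<3$ and $S\le N$, the cost is $\Theta(N/(S+\log N))$. For $1\le c<1+\sqrt2$, it is $\Omega(N/(\sqrt S\log N))$ for all $S\ge1$, and this is sharp when $N^\delta\le S\le N^{1-\delta}$ for fixed $\delta>0$. The latter bounds also hold for verifying distance to uniformity, so the exponent $2/3$ of Herman's public-coin protocol is optimal. The proof couples two moment-matched populations so that every outcome moves by a bounded amount in conditional expectation.

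## 1 Introduction

Suppose a vendor claims that its model describes a population much better than a rival model does. An evaluator knows both models and can collect a validation set. The vendor knows the population well and offers evidence, but it has a reason to lie. How much validation data does the evidence save?

Without evidence, the answer is known. The Scheffé rule selects within factor 3 from a constant number of samples (Devroye & Lugosi, 2001). Anonymous (2027) shows that each fixed factor below 3 needs order $N/\log N$ samples at small fixed additive error. That proof builds two populations with opposite rankings and almost identical sample laws.

A prover changes the problem, because it can point to the outcomes on which a model is wrong. The evaluator can check such a statement without seeing any outcome twice. A lower bound must now supply a convincing lie as well as a second population.

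We show how far this help reduces the cost. For factors at least $1+\sqrt2$, it is enough to certify that the rival is far from the population, and the sample cost falls in proportion to the length of the evidence. For smaller factors, it falls only as the square root of that length. Both tradeoffs assume that the evaluator's questions do not depend on the validation data, as is natural when those data must stay held out.

The main difficulty is to make the lie consistent with the sample. The dishonest prover will describe a fictitious population coupled to the real one. Closeness in average transport cost is insufficient, since a short message can concentrate on rare heavy outcomes. We match moments while bounding the displacement conditionally on each fictitious weight. We then bound the information that a short message carries about this displacement.

**Connections to prior work.** Our factor-3 example follows Bousquet et al. (2019), with the correction of Aamand et al. (2026). The Markov-inequality duality argument, the normalization of independent weights, and the thinning representation come from Anonymous (2027), building on Wu & Yang (2015). The conditional displacement bound is new here.

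Chiesa & Gur (2018) introduced proof systems for distribution testing. They showed that a full description of the population can be checked with $O(\sqrt N)$ samples, and that no prover helps with uniformity testing. We use both arguments. For public-coin protocols, they bounded the product of communication and sample size from below by the unaided testing cost. Combined with Anonymous (2027), this gives $\Omega(N/(S\log N))$ samples with $S$ bits of communication. We improve this by a factor $\sqrt S$ below $1+\sqrt2$, and obtain the sharp logarithm above it.

Herman & Rothblum (2022) verify label-invariant properties with $\widetilde O(\sqrt N)$ samples and communication, using questions that depend on the sample. Herman (2024) achieves $\widetilde O(N^{2/3})$ with public coins. Corollary 2 shows that this gap is necessary. Our second protocol borrows their idea of checking reported probabilities against collision statistics. Canonne et al. (2026) also exploit the fact that farness is easier to verify than closeness.

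## 2 Certified comparison and the main result

Let $q_0,q_1$ be known distributions on $[N]$, let $p$ be the target, and write $d_i=\mathrm{TV}(p,q_i)$. Call $p$

$$\text{a yes-instance if } d_1>cd_0+\varepsilon,\qquad \text{a no-instance if } d_0>cd_1+\varepsilon .$$

These are the targets for which exactly one candidate meets the selection guarantee $d_i\le c\min(d_0,d_1)+\varepsilon$.

The evaluator converses with a prover and draws at most $m$ samples. On each yes-instance, an honest prover who knows $p$ must obtain acceptance with probability at least $2/3$. On each no-instance, every prover must be rejected with probability at least $2/3$. Nothing is required on other targets.

A protocol is *sealed* if the samples are drawn after the conversation. This includes public-coin protocols. It uses $S$ bits if, for each value of the evaluator's coins, the prover has at most $2^S$ possible sequences of replies. Rounds, computation, private coins, and the length of the evaluator's messages are unrestricted.

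Let $\mathsf P_N(c,\varepsilon,S)$ be the least $m$ for which such a protocol exists for all candidate pairs. The case $S=0$ is exactly the selection problem of Anonymous (2027). Logarithms are natural unless marked.

**Theorem 1 (The sample cost of certified comparison).** *Fix $c\in[1,3)$ and a sufficiently small $\varepsilon>0$, depending on $c$. The following hold as $N\to\infty$, uniformly in $S$.*

1. *If $c\ge1+\sqrt2$ and $0\le S\le N$, then*
$$\mathsf P_N(c,\varepsilon,S)=\Theta\!\left(\frac{N}{S+\log N}\right).$$
*The lower bound holds for every $c<3$.*
2. *If $c<1+\sqrt2$ and $S\ge1$, then*
$$\mathsf P_N(c,\varepsilon,S)=\Omega\!\left(\frac{N}{\sqrt S\,\log N}\right).$$
*For each fixed $\delta>0$, a matching upper bound holds when $N^\delta\le S\le N^{1-\delta}$.*
3. *With unlimited communication, sealed or not, the cost is $O(1)$ for $c\ge1+\sqrt2$ and $\Theta(\sqrt N)$ for $c<1+\sqrt2$.*

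Table 1: Orders of sample cost at small fixed error, with $N^\delta\le S\le N^{1-\delta}$.

| Factor | No prover | Sealed, $S$ bits | Unlimited prover |
|---|---|---|---|
| $c\ge3$ | $1$ | $1$ | $1$ |
| $1+\sqrt2\le c<3$ | $N/\log N$ | $N/S$ | $1$ |
| $1\le c<1+\sqrt2$ | $N/\log N$ | $N/(\sqrt S\log N)$ | $\sqrt N$ |

**Corollary 2 (The exponent two thirds).** *Fix $0<\varepsilon_1<\varepsilon_2<1/2$. The bounds in part 2 also hold when yes-instances are within TV distance $\varepsilon_1$ of uniform and no-instances are at distance at least $\varepsilon_2$. For this problem, and for the problem in part 2, the minimum of $m+S$ over sealed protocols is $\Theta((N/\log N)^{2/3})$.*

For the upper bounds, split each outcome $x$ into $1+\lfloor N\max_iq_i(x)\rfloor$ equally likely pieces. This preserves all distances and at most triples the alphabet. After renaming its size $N$, we may assume $Nq_i(x)\le3$.

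### 2.1 How one certified event gives factor $1+\sqrt2$

It suffices to treat $c=1+\sqrt2$, since increasing $c$ shrinks both instance sets. Put $D=\mathrm{TV}(q_0,q_1)$. The triangle inequality gives $D-d_1\le d_0\le D+d_1$. Hence

$$\text{yes: } d_1>\frac{cD+\varepsilon}{c+1}>\frac D{\sqrt2}+\frac\varepsilon4,\qquad \text{no: } d_1<\frac{D-\varepsilon}{c-1}<\frac D{\sqrt2}-\frac\varepsilon4 .$$

The prover therefore only needs to certify a lower bound on $d_1$.

Suppose $\log N\le S\le N$. The evaluator sends a uniform set $T$ of $S$ outcomes, and the prover returns a subset $E\subseteq T$. The evaluator accepts if
$$X=(N/S)\big(q_1(E)-\widehat p(E)\big)\ge D/\sqrt2,$$
where $\widehat p$ is the empirical distribution.

The conditional mean of $X$ is maximized by the honest choice $E=\{x\in T:p_x<q_1(x)\}$. This maximum is the average over $T$ of $(Nq_1(x)-Np_x)_+\in[0,3]$. With probability $1-o(1)$, it lies within $\varepsilon/8$ of $d_1$.

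Put $z=Np(E)/S$. The conditional variance of $X$ is at most $zN/(Sm)$. On a yes-instance, the honest choice has $z\le3$ and a mean at least $\varepsilon/8$ above the threshold. On a no-instance, every choice has a mean at least $\max\{\varepsilon/8,z-3\}$ below it. By Chebyshev's inequality, $m=O(N/(S\varepsilon^2))$ suffices.

For $S<\log N$, ignore the prover. The distance to a known distribution can be estimated to any fixed accuracy and confidence from $O(N/\log N)$ samples (Jiao et al., 2018). This proves the upper bound in part 1, and taking $S=N$ gives the constant bound in part 3.

### 2.2 The matching upper bounds below the threshold

With unlimited communication, the prover sends a distribution $\widetilde p$ within $1/N$ of $p$. The evaluator checks that $\widetilde p$ is closer to $q_0$ than to $q_1$. It then tests $p=\widetilde p$ against $\mathrm{TV}(p,\widetilde p)>\varepsilon/2$, which takes $O(\sqrt N/\varepsilon^2)$ samples (Valiant & Valiant, 2017). The honest rounding changes the sample law by $o(1)$.

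For shorter messages we use the following protocol, proved in Appendix A.

**Proposition 3 (Certified estimation).** *Fix $\delta,\eta\in(0,1)$ and let $N^\delta\le S\le N^{1-\delta}$. Let $F_x:[0,\infty)\to[-3,3]$ be known $1$-Lipschitz functions, each constant on $[3,\infty)$, and put $\overline F=N^{-1}\sum_xF_x(Np_x)$. For large $N$, there is a sealed $S$-bit protocol with $O_{\delta,\eta}(N/(\sqrt S\log N))$ samples that either rejects or outputs a number. With the honest prover, it outputs a number within $\eta$ of $\overline F$ with probability at least $2/3$. With any prover, it outputs a less accurate number with probability at most $1/3$.*

Take $F_x(w)=\frac12(|w-Nq_1(x)|-|w-Nq_0(x)|)$ and $\eta=\varepsilon$. Then $\overline F=d_1-d_0$, so accepting positive outputs proves the upper bound in part 2. For Corollary 2, take $F_x(w)=(1-w)_+$ on the original alphabet and $\eta=(\varepsilon_2-\varepsilon_1)/3$.

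## 3 Two starting constructions

Take $N$ even; an unused outcome handles odd $N$. Let $s_x=1$ on one half of the alphabet and $s_x=-1$ on the other. For $0<\alpha\le\beta<1/2$, define
$$Nq_0(x)=1+s_x\alpha,\qquad Nq_1(x)=1-s_x\beta .$$
Let $\xi$ equal $-\beta$ with probability $1/(1+2\beta)$ and $1/2$ otherwise, so that $\mathbb E\xi=0$. The starting weight for no-instances is $V_0=1+s_x\xi$. Its discrepancies are
$$\tfrac12\mathbb E|V_0-Nq_1(x)|=\frac\beta2,\qquad \tfrac12\mathbb E|V_0-Nq_0(x)|=\frac{\alpha+\beta}{1+2\beta}-\frac\alpha2 .$$
Their ratio tends to $2+\alpha/\beta$ as $\beta\to0$ with $\alpha/\beta$ fixed. We use two starting weights for yes-instances.

- **The symmetric seed** has $\alpha=\beta$ and $U_0=1-s_x\xi$. This exchanges the two discrepancies, so both ratios tend to $3$.
- **The flat seed** has $\alpha=\beta/(1+\sqrt2)$ and $U_0=1$. It favors $q_0$ by the ratio $1+\sqrt2$. The ratio for $V_0$ tends to the same number.

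Fix $c$ below the relevant limit. Then fix $\beta$ and $\varepsilon$ so small that, for each of $U_0$ and $V_0$, the larger discrepancy exceeds $c$ times the smaller by more than $2\varepsilon$.

### 3.1 From weights to a dishonest prover

We will draw independent pairs $(U_x,V_x)$, bounded by $o(N)$, whose marginals are within $O(\tau)$ of the seed laws in Wasserstein distance. Here $\tau$ is a small constant. For $W\in\{U,V\}$, put $p^W=W/\sum_xW_x$, defined arbitrarily if the sum vanishes. When the sum is positive,
$$\Big|\mathrm{TV}(p^W,q_i)-\frac1{2N}\sum_x|W_x-Nq_i(x)|\Big|\le\frac12\Big|\frac1N\sum_xW_x-1\Big| .$$
Both averages have variance $o(1)$, and their means are within $O(\tau)$ of the seed values. Fix $\tau$ small enough. With probability $1-o(1)$, $p^U$ is then a yes-instance, $p^V$ is a no-instance, and both weight sums exceed $N/2$.

In world 0 the target is $p^U$, and in world 1 it is $p^V$. **In both worlds the prover follows the honest strategy for $p^U$.** For a valid protocol, the two acceptance probabilities differ by at least $1/3-o(1)$.

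Let $Y^0,Y^1$ consist of conditionally independent Poisson counts with means $\lambda U_x$ and $\lambda V_x$, respectively. Suppose $m\le\lambda N/200$. Shuffling the counted symbols and keeping the first $m$ gives an exact sample unless the total count is below $m$. By Chebyshev's inequality, that event has probability at most $0.02+o(1)$.

Now fix the coins of both parties in a sealed protocol. The prover's replies form a function $M$ of $U$ with at most $2^S$ values. To prove $m>\lambda N/200$, it therefore suffices to show that every such function satisfies
$$\mathrm{TV}\big((M,Y^0),(M,Y^1)\big)\le1/5. \tag{1}$$

### 3.2 The cost that no prover can remove

Use the flat seed without modification. Then $p^U$ is uniform, so the prover's strategy is fixed. The whole interaction, sealed or not, is a randomized test on the sample.

For an independent copy $V_0'$ of $V_0$, the $\chi^2$ divergence of one count in world 1 from $\mathrm{Poi}(\lambda)$ is
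$$\mathbb Ee^{\lambda(V_0-1)(V_0'-1)}-1\le\lambda^2 .$$
At $\lambda=1/(10\sqrt N)$, the divergence of the whole count vector is at most $e^{0.01}-1$, and its TV distance is below $1/5$. Thus $m=\Omega(\sqrt N)$. This completes part 3 and proves the lower bound in part 2 for $S>N$.

## 4 Matching moments with bounded displacement

We generate each pair from a latent state $\theta$. The state determines $U$, and $V$ is drawn conditionally on it.

**Lemma 4 (A moment-matched coupling).** *Let $U_0,V_0\in[0,2]$ be finitely supported with mean one. Let $0<\tau<1/4$ and $A=400/\tau$. Take an integer $L\ge2$ and numbers*
$$r\ge A,\qquad R=100L^2r,\qquad 0<\lambda\le L/(15R).$$
*There is a finitely supported triple $(\theta,U,V)$, with $U,V\in[0,2R]$ and $U$ determined by $\theta$, such that $\mathbb EU^j=\mathbb EV^j$ for $j\le L$ and*
$$\mathbb E\big[|V-U|\,\big|\,\theta\big]\le Ae^{-\lambda U}. \tag{2}$$
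*The states are of three kinds.*

1. ***Seed states**, one for each value of $U_0$, have total probability at least $1-2\tau$. Given this kind, $U$ and $V$ are independent with the laws of $U_0$ and $V_0$.*
2. ***Moving states** have $U\ge r$, $V\in\{U/2,U,2U\}$, and $\mathbb P(V\ne U\mid\theta)\le A/U$.*
3. ***Ladder states** have $U=V=b$. There is one for each power of two $b\in[1,2R]$, with probability at least $\tau/(2b\log_2(4R))$.*

*The last two kinds together contribute at most $2\tau$ to each mean.*

In particular, the marginals are within $O(\tau)$ of the seed laws, and $\mathbb EU=\mathbb EV\le2$.

Appendix B gives the proof. It writes the moment correction as a flow that doubles or halves large weights. Each part of the flow is drawn from a much larger supply of outcomes, so any one outcome is unlikely to move.

The ladder serves a different purpose. A prover can cheaply identify a large set containing no heavy outcomes, and collisions within that set would expose the extra variance of $V_0$. With weight at every scale, removing the outcomes above one scale still leaves collision noise from the next.

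## 5 From bounded displacement to the sample lower bounds

### 5.1 A polynomial observation channel

Set $L=\lceil2\log N\rceil$. Draw $J\sim\mathrm{Poi}(2\lambda R)$, and let $G_w$ be the law of $\mathrm{Bin}(\min\{J,L\},w/(2R))$. Without the minimum, this law would be $\mathrm{Poi}(\lambda w)$. Since
$$\mathbb P(J>L)\le(2e\lambda R/L)^L\le N^{-2},$$
replacing every Poisson count by this truncated count changes (1) by $o(1)$.

Each $G_w(y)$ is a polynomial in $w$ of degree at most $L$, and the mean of $G_w$ is linear in $w$. The construction also gives, for $1\le y\le L$,
$$G_w(0)\ge e^{-\lambda w},\qquad \mathrm{TV}(G_w,G_{w'})\le\lambda|w-w'|,\qquad e^{-2\lambda R}\frac{(\lambda w)^y}{y!}\le G_w(y)\le\frac{(\lambda w)^y}{y!}. \tag{3}$$
In the last pair of inequalities, the lower bound uses the event $J=y$, and the upper bound is a union bound over sets of $y$ trials.

Define $K^0_\theta=G_U$, $K^1_\theta=\mathbb E[G_V\mid\theta]$, and $\Delta_\theta=K^1_\theta-K^0_\theta$. Moment matching gives $\mathbb E\Delta_\theta(y)=0$ for every $y$.

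### 5.2 What a short message can reveal

The counts alone now have the same law in both worlds. A message can disturb this equality by reweighting the states. The next lemma reduces that effect to an inequality for one coordinate, in which $f$ represents the reweighting. We read $0/0$ as $0$.

**Lemma 5 (Comparing channels given a message).** *Let $\theta_1,\dots,\theta_N$ be independent finite-valued states. Suppose each coordinate has channels $K^0,K^1$ to $\{0,\dots,L\}$, with difference $\Delta$, and numbers $\pi_\theta>0$ and $a_\theta(y)$, for $y\ge1$, satisfying*
$$|\Delta_\theta(y)|\le a_\theta(y)\le K^0_\theta(y)+K^1_\theta(y),\qquad \pi_\theta+\sum_{y\ge1}a_\theta(y)\le\min_iK^i_\theta(0). \tag{4}$$
*Suppose also that every function $f\ge0$ of the state satisfies*
$$\sum_{y\ge1}\frac{(\mathbb E[f\Delta(y)])^2}{\mathbb E[fa(y)]}\le h\,\mathbb E\big[\pi(\sqrt f-1)^2\big]. \tag{5}$$
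*Let $Y^i$ result from applying $K^i$ independently to each state. If $M$ is a function of the states with at most $2^S$ values, then*
$$\mathrm{TV}\big((M,Y^0),(M,Y^1)\big)\le\sqrt{2hS}.$$

**Lemma 6 (The two information rates).** *For the channels of Section 5.1, conditions (4) and (5) can be met with*

1. *$h=36A\lambda$, for any seed;*
2. *$h=C_\tau\lambda^2L^2$, if $U_0=1$, $R=1/(20\lambda)$, and $\log_2(4R)\le L$.*

Both lemmas are proved in Appendix C. The second rate is smaller because a flat seed has the same conditional mean in both worlds. Its difference first appears in repeated observations.

### 5.3 Choosing the support and sample budget

Let $\kappa>0$ be sufficiently small in terms of $\tau$.

For any $c<3$, use the symmetric seed with $r=A$ and $\lambda=\kappa/(S+L)$. Then $\lambda R\le100A\kappa L\le L/15$, so Lemma 4 applies. Lemma 6 gives $hS\le36A\kappa$, and Lemma 5 yields (1). Therefore $m=\Omega(N/(S+\log N))$.

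For $c<1+\sqrt2$, use the flat seed. When $1\le S<L^2$, the same parameters give the desired bound, because $S+L\le2\sqrt S\,L$. When $L^2\le S\le N$, take
$$\lambda=\frac{\kappa}{\sqrt S\,L},\qquad R=\frac1{20\lambda},\qquad r=\frac{\sqrt S}{2000\kappa L}\ge A .$$
For large $N$, we have $R=o(N)$ and $\log_2(4R)\le L$. Now $hS\le C_\tau\kappa^2$, so (1) holds and $m=\Omega(N/(\sqrt S\log N))$. This completes Theorem 1.

For Corollary 2, repeat these arguments and Section 3.2 with $U_0=1$ and $V_0$ uniform on $\{0,2\}$. With probability $1-o(1)$, the targets have distances $O(\tau)$ and $1/2+O(\tau)$ from uniform. Finally, $m\sqrt{S+1}=\Omega(N/\log N)$ forces $m+S=\Omega((N/\log N)^{2/3})$. Proposition 3 attains this order at $S=\lceil(N/\log N)^{2/3}\rceil$.

## 6 Conclusion and implications for model comparison

For an unaided evaluator, all fixed factors below 3 cost the same order of data at small error. An informed vendor separates them at $1+\sqrt2$. Above that factor, evidence against the rival suffices. Below it, a sealed validation set and the vendor's evidence must have combined size of order at least $(N/\log N)^{2/3}$, whatever the number of rounds.

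Some questions remain. Below the threshold, we have not determined the exact logarithmic factor throughout the ranges where $S$ or $N/S$ is subpolynomial. We have not optimized the dependence on $\varepsilon$. Proposition 3 also uses an exponentially long random challenge, and we make no claim about its computational efficiency.

## References

A. Aamand, M. Aliakbarpour, J. Y. Chen, and S. Silwal. How fast can you find a good hypothesis? COLT, 2026.

Anonymous. The sample cost of accurate model comparison in total variation. Under review, ICLR 2027.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. COLT, 2019.

C. Canonne, S. Polgar, A. V. Singh, A. Thyagarajan, and Q. Yang. Verification of statistical properties: Redefining the possible. arXiv:2611.26951, 2026.

A. Chiesa and T. Gur. Proofs of proximity for distribution testing. ITCS, 2018.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

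I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. COLT, 2019.

T. Herman. Public coin interactive proofs for label-invariant distribution properties. RANDOM, 2024.

T. Herman and G. N. Rothblum. Verifying the unseen: Interactive proofs for label-invariant distribution properties. STOC, 2022.

J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.

G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 2017.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. arXiv:1504.01227, 2015.

## A The certified estimation protocol

*Proof of Proposition 3.* Write $W_x=Np_x$, and let $\langle\cdot\rangle_T$ denote an average over a set $T$.

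**A scale with little mass.** Summing over powers of two $B$ gives $\sum_B\min\{w^2/B,B\}\le4w$. The interval $[N^{\delta/40},N^{\delta/20}]$ contains $\Omega(\delta\log N)$ such powers, and the average weight is one. Hence, for a constant $K=K(\delta)$, some $B$ in that interval satisfies
$$\#\{x:W_x>B\}\le\frac{KN}{B\log N},\qquad \sum_{x:W_x\le B}W_x^2\le\frac{KNB}{\log N}. \tag{6}$$

**The conversation.** The prover names a power of two $B$ in this interval. The honest choice satisfies (6). Put
$$n=\Big\lfloor\frac{SB\log N}{20K}\Big\rfloor,\qquad k=\lfloor S^{3/4}\rfloor,\qquad t=\frac{40KB}{\log N},\qquad \zeta=\frac{\eta^2}{16}.$$
Note that $B\le S^{1/20}$, $n=o(N)$, $n/S\to\infty$, and $t\to\infty$.

The evaluator sends $2^{\lfloor S/2\rfloor}$ independent uniform $n$-subsets, and the prover selects one, $T$. The honest prover selects the first with no weight above $B$. The evaluator then sends a uniform $k$-subset $T'\subseteq T$. For each $x\in T'$, the prover reports a multiple $v_x\in[0,B]$ of $1/B$. The honest report rounds $W_x$. The replies total $S/2+O(k\log N)\le S$ bits.

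**The test.** Draw two independent Poisson samples of mean size $\lambda N$, where $\lambda=C/(\sqrt S\log N)$. A fixed budget of order $\lambda N$ simulates them with error $o(1)$. Choose $C=C(\delta,\eta)$ so that $3t/(n\lambda^2)\le\zeta^2/20$.

Let $I_x,I_x'$ indicate whether $x$ appears in the respective samples. Compute
$$\widehat\Phi=\lambda^{-2}\langle II'\rangle_T,\qquad \widehat\Psi=\langle2vI/\lambda-v^2\rangle_{T'} .$$
Reject if $\widehat\Phi>2t$ or $\widehat\Phi-\widehat\Psi>2\zeta$. Otherwise output $\langle F_x(v_x)\rangle_{T'}$.

**Concentration.** Put $u_x=(1-e^{-\lambda W_x})/\lambda$ and $\Phi=\langle u^2\rangle_T$. Given $T$, the statistic $\widehat\Phi$ has mean $\Phi$ and variance at most $\Phi/(n\lambda^2)$. If $\Phi>3t$, the evaluator rejects with probability $1-o(1)$. We may therefore assume $\Phi\le3t$. In that case $|\widehat\Phi-\Phi|\le\zeta$ with probability at least $0.95$.

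Define $H(u)=u^2-(u-B)_+^2$, so that $0\le H(u)\le\min\{u^2,2Bu\}$. The variance of $\langle H(u)\rangle_{T'}$ is at most $4B^2\Phi/k=o(1)$.

Given the whole conversation, the variance of $\widehat\Psi$ is at most $4B^2\langle u\rangle_{T'}/(\lambda k)$. The expectation of this bound over $T'$ is at most $4B^2\sqrt\Phi/(\lambda k)=o(1)$. Thus, for every prover, with probability $1-o(1)$,
$$\langle H(u)\rangle_{T'}=\langle H(u)\rangle_T+o(1),\qquad \widehat\Psi=\langle2vu-v^2\rangle_{T'}+o(1). \tag{7}$$

Since $n/S\to\infty$, Hoeffding's inequality and a union bound give $\langle F_x(W_x)\rangle_T=\overline F+o(1)$ simultaneously for all the offered sets. Chebyshev's inequality transfers this estimate to $T'$. Both steps hold with probability $1-o(1)$.

**Soundness.** For $v\in[0,B]$, checking $u\le B$ and $u>B$ separately gives
$$(\min\{u,B\}-v)^2\le H(u)-(2vu-v^2).$$
If the evaluator does not reject, then (7) implies
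$$\big\langle(\min\{u,B\}-v)^2\big\rangle_{T'}\le\Phi-\widehat\Psi+o(1)\le3\zeta+o(1).$$
Moreover, $|\min\{u_x,3\}-\min\{W_x,3\}|\le9\lambda/2$. The output is therefore within $\sqrt{3\zeta}+o(1)<\eta$ of $\overline F$. The exceptional probability is at most $0.05+o(1)$.

**Completeness.** By (6), each offered set avoids all weights above $B$ with probability at least $\exp(-2nK/(B\log N))\ge e^{-S/10}$. Such a set is thus offered with probability $1-o(1)$. The first one is uniform among the $n$-sets avoiding those weights. Markov's inequality and (6) then give $\Phi\le t$ with probability at least $0.95$.

On this set, $H(u_x)=u_x^2$, and the reports satisfy $|v_x-u_x|\le1/B+\lambda B^2=o(1)$. Hence (7) gives $\widehat\Psi=\Phi+o(1)$, and both checks pass. The total failure probability is at most $0.1+o(1)$. ∎

## B Construction of the coupling

*Proof of Lemma 4.*

**The moment functional.** For a polynomial $g$ of degree at most $L$, write $g(2w)-g(w)=wv(w)$, where $\deg v<L$. Telescoping gives
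$$g(w)-g(0)=\sum_{j\ge1}2^{-j}w\,v(2^{-j}w).$$
Consequently $\mathbb Eg(U_0)-\mathbb Eg(V_0)$ equals
$$\mathcal F(v):=\sum_{j\ge1}2^{-j}\Big(\mathbb E[U_0v(2^{-j}U_0)]-\mathbb E[V_0v(2^{-j}V_0)]\Big).$$
Since both seeds have mean one, each expectation is an average of values of $v$ on $[0,1]$. Therefore $|\mathcal F(v)|\le\|v'\|_{[0,1]}$, where the norm is the supremum norm.

**A weighted bound.** Let $T_L$ be the Chebyshev polynomial, and define
$$\omega(w)=\frac{R\,\big(1-T_L(1-2w/R)\big)}{2L^2w}\,(1-w/R)^L .$$
This polynomial has degree below $2L$ and satisfies $\omega(0)=1$. On $[-1,1]$ we have $|T_L|\le1$ and $|T_L'|\le L^2$. Hence, on $[0,R]$,
$$0\le\omega(w)\le1,\qquad w\,\omega(w)\le100r\,e^{-Lw/R}. \tag{8}$$

Markov's polynomial inequality states that $\|P'\|_{[0,R]}\le2(\deg P)^2R^{-1}\|P\|_{[0,R]}$. For degree at most $3L$, the coefficient is at most $1/(5r)$. It follows that
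$$\|v\omega\|_{[0,R]}\le\tfrac54\|v\omega\|_{[r,R]},$$
and that $\omega\ge4/5$ and $|\omega'|\le1/(5r)$ on $[0,r]$. Differentiating $v=(v\omega)/\omega$ now gives
$$|\mathcal F(v)|\le\frac1{5r}\Big(\frac54+\frac{25}{16}\Big)\frac54\,\|v\omega\|_{[r,R]}\le\frac1r\|v\omega\|_{[r,R]} .$$

By Hahn–Banach and Carathéodory's theorem, there are finitely many $w_i\in[r,R]$ and real $c_i$ such that
$$\mathcal F(v)=\sum_ic_i\,\omega(w_i)v(w_i),\qquad \sum_i|c_i|\le1/r .$$
Put $\sigma_i=|c_i|\omega(w_i)/w_i$. Set $(u_i,v_i)=(w_i,2w_i)$ when $c_i>0$, and $(u_i,v_i)=(2w_i,w_i)$ otherwise. Using (8) and $2\lambda\le L/R$, we obtain
$$\mathbb Eg(U_0)-\mathbb Eg(V_0)=\sum_i\sigma_i\big(g(v_i)-g(u_i)\big),\qquad \sum_i\sigma_iu_i^2e^{\lambda u_i}\le400. \tag{9}$$

**The states.** We first assign unnormalized masses.

- The seed states receive total mass one.
- For each $i$, put $\rho_i=Ae^{-\lambda u_i}/u_i\le1$. Add a moving state of mass $\sigma_i/\rho_i$ with $U=u_i$. In this state, $V=v_i$ with probability $\rho_i$, and $V=u_i$ otherwise.
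- For each power of two $b\in[1,2R]$, add a ladder state of mass $\tau/(b\log_2(4R))$.

The identity in (9) gives equality of the first $L$ moments. The inequality in (9) shows that the moving states contribute at most $400/A=\tau$ to the first moment of $U$. The ladder contributes at most $\tau$. Their combined contribution to $V$ is the same, because both the total means and the seed means agree.

All added values of $U$ are at least one, so the total mass lies in $[1,1+2\tau]$. Dividing by this total gives the stated probabilities.

Finally, (2) holds at a moving state because $|v_i-u_i|\le u_i$. At a seed state it follows from $2\le Ae^{-2\lambda}$, and at a ladder state its left side is zero. ∎

## C Information carried by the prover's message

### C.1 Reduction to one coordinate

*Proof of Lemma 5.* Generate each count by first choosing a branch $Z_x$, whose law given $\theta=\theta_x$ is the same in both worlds.

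- With probability $\pi_\theta$, choose the branch $\perp$ and output $0$.
- With probability $a_\theta(y)$, choose a branch labeled $y$ and toss a coin $B_x$. In world $i$, output $y$ with probability $\frac12\big(1+(2i-1)\Delta_\theta(y)/a_\theta(y)\big)$, and output $0$ otherwise.
- With the remaining probability, draw from the residual measure and record the output in the branch label.

The residual mass at $y\ge1$ is $(K_\theta^0(y)+K_\theta^1(y)-a_\theta(y))/2$. By (4), this mass and the residual mass at zero are nonnegative. They agree in the two worlds.

On branches that use no coin, let $B_x$ be an independent fair coin. The counts are then a fixed function of $(Z,B)$. Let $P_i$ be the law of $(M,Z,B)$ in world $i$. Let $P_*$ have the same law of $(M,Z)$, with all coins fair and independent.

Define $O_x=\perp$ if $Z_x=\perp$, and $O_x=\theta_x$ otherwise. The pair $(Z_x,B_x)$ can be generated from $O_x$ with fresh randomness. The chain rule and convexity of relative entropy therefore give
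$$\mathrm{KL}(P_i\|P_*)\le\sum_x\mathbb E\,\mathrm{KL}\big(\mathcal L(B_x\mid M,O_{-x},Z_x)\,\big\|\,\text{fair coin}\big).$$

Fix $x$ and a value of $(M,O_{-x})$. Let $f$ be the posterior density of $\theta_x$ relative to its prior. A coin with probabilities $(1\pm b)/2$ has relative entropy at most $b^2$ from a fair coin. Averaging over $Z_x$ thus bounds the conditional contribution by the left side of (5).

That side is homogeneous of degree one in $f$. Apply (5) to $f/\bar f$, where $\bar f=\mathbb E[\pi f]/\mathbb E\pi$. The contribution is at most
$$h\,\mathbb E\Big[\pi\big(\sqrt f-\sqrt{\bar f}\big)^2\Big]\le h\,\mathbb E\big[\pi f\log(f/\bar f)\big],$$
where we used $(\sqrt z-1)^2\le z\log z-z+1$.

Averaged over $(M,O_{-x})$, the last expression equals
$$h\,I(\theta_x;M,O_{-x}\mid O_x)=h\,I(\theta_x;M\mid O).$$
The states are independent given $O$. The standard superadditivity argument, used for distribution testing by Diakonikolas et al. (2019), gives
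$$\sum_xI(\theta_x;M\mid O)\le I(\theta_1,\dots,\theta_N;M\mid O)\le S .$$
Hence $\mathrm{KL}(P_i\|P_*)\le hS$ for both $i$. Pinsker's inequality and the triangle inequality finish the proof. ∎

### C.2 The one-coordinate estimates

*Proof of Lemma 6.* Write
$$g=\sqrt f-1,\qquad \Gamma_y=\mathbb E[fa(y)],\qquad Q_y=(\mathbb E[f\Delta(y)])^2/\Gamma_y .$$
Since $\mathbb E\Delta(y)=0$ and $f-1=2g\sqrt f-g^2$,
$$\mathbb E[f\Delta(y)]=2\,\mathbb E[g\sqrt f\,\Delta(y)]-\mathbb E[g^2\Delta(y)]. \tag{10}$$

**Any seed.** Take $a=|\Delta|$ and $\pi=e^{-\lambda U}/2$. By (2) and (3),
$$\mathrm{TV}(K_\theta^0,K_\theta^1)\le A\lambda e^{-\lambda U},\qquad \sum_{y\ge1}a_\theta(y)\le4A\lambda\pi_\theta .$$
The parameter assumptions imply $A\lambda\le1/6$, so (4) holds.

Put $X_y=\mathbb E[g^2a(y)]$. If $\Gamma_y\le X_y$, then $Q_y\le\Gamma_y\le X_y$. Otherwise, (10) and Cauchy–Schwarz give
$$Q_y\le\big(2\sqrt{X_y\Gamma_y}+X_y\big)^2/\Gamma_y\le9X_y .$$
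Summing proves (5) with $h=36A\lambda$.

**The flat seed.** Take $a=K^0+K^1$ and $\pi=1/2$. Each channel gives a nonzero count with probability at most $2\lambda R=1/10$, so (4) holds. Below, $\lesssim$ hides constants depending only on $\tau$. Put $\mathcal E=\mathbb Eg^2$ and $\chi(y)=\Delta(y)^2/a(y)$. We must show
$$\sum_yQ_y\lesssim\lambda^2L^2\mathcal E .$$
We may assume $\mathcal E>0$.

By (3) and the description of the states,
$$|\Delta(y)|\le\frac AU\,\frac{(2\lambda U)^y}{y!},\qquad a(y)\ge\frac{(\lambda U)^y}{2\,y!}. \tag{11}$$
At a moving state, this gives $\chi(1)\lesssim\lambda/r\lesssim\lambda^2L^2$. At the seed state, the two count means agree, so $|\Delta(1)|=|\sum_{y\ge2}y\Delta(y)|\lesssim\lambda^2$. At ladder states, $\Delta=0$. Since $\lambda U\le1/10$, every state satisfies
$$\chi(1)\lesssim\lambda^2L^2,\qquad \sum_{y\ge2}\chi(y)\lesssim\lambda^2. \tag{12}$$

We use two consequences of Cauchy–Schwarz. For any set $\mathcal A$ of states,
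$$(\mathbb E[f\Delta(y);\mathcal A])^2/\Gamma_y\le\mathbb E[f\chi(y);\mathcal A]. \tag{13}$$
From (10),
$$Q_y\le8\,\mathbb E[g^2\chi(y)]+2\,(\mathbb E[g^2|\Delta(y)|])^2/\Gamma_y. \tag{14}$$

*Single observations.* The seed state has probability at least $1/2$. If $f<1/4$ there, then $\mathcal E\ge1/8$, and so $\mathbb Ef\le2+2\mathcal E\lesssim\mathcal E$. Equations (12) and (13) give $Q_1\lesssim\lambda^2L^2\mathcal E$.

Otherwise $\Gamma_1\ge\lambda/16$, while $\mathbb Ea(1)\le4\lambda$. Since $g^2\le f+1$, we have $\mathbb E[g^2a(1)]\lesssim\Gamma_1$. Cauchy–Schwarz then gives
$$(\mathbb E[g^2|\Delta(1)|])^2\lesssim\Gamma_1\,\mathbb E[g^2\chi(1)],$$
and (14) yields the same bound on $Q_1$.

*Repeated observations.* Put $b_*=\tau/(8L\mathcal E)$. A ladder state of weight $b$ has probability at least $\tau/(2bL)$. If $b\le b_*$, then $g^2\le1/4$ at that state, and hence $f\ge1/4$ there. By (11), every such $b$ gives
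$$\Gamma_y\gtrsim\frac{(\lambda b)^y}{bL\,y!}. \tag{15}$$
There are three cases.

**(a) $b_*<1$.** Here $1\lesssim L\mathcal E$. By (12) and (13),
$$\sum_{y\ge2}Q_y\lesssim\lambda^2\,\mathbb Ef\lesssim\lambda^2L\mathcal E .$$

**(b) $1\le b_*\le2R$.** Choose a ladder weight $b\in(b_*/2,b_*]$, and let $\mathcal A=\{f\ge4\text{ or }U>b\}$. When $f\ge4$, we have $f\le4g^2$. Since $\mathbb EU\le2$, it follows that $\mathbb E[f;\mathcal A]\le4\mathcal E+8/b$. On the complement, (11) gives, for $y\ge2$,
$$|\mathbb E[f\Delta(y);\mathcal A^c]|\le\frac{4A(2\lambda)^y}{y!}\,\mathbb E[U^{y-1};U\le b]\le\frac{8A(2\lambda)^yb^{y-2}}{y!}.$$
Use (12) and (13) on $\mathcal A$, and (15) on its complement. Because $\lambda b\le1/10$ and $1/b\lesssim L\mathcal E$,
$$\sum_{y\ge2}Q_y\lesssim\lambda^2\Big(\mathcal E+\frac1b\Big)+\frac L{b^3}\sum_{y\ge2}\frac{(4\lambda b)^y}{y!}\lesssim\lambda^2\Big(\mathcal E+\frac Lb\Big)\lesssim\lambda^2L^2\mathcal E .$$

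**(c) $b_*>2R$.** Choose the ladder weight $b\in(R,2R]$. Every state has $U\le2b$, so (11) gives $|\Delta(y)|\lesssim(4\lambda b)^y/(b\,y!)$. By (12), (14), and (15),
$$\sum_{y\ge2}Q_y\lesssim\lambda^2\mathcal E+\frac{L\mathcal E^2}{b}\sum_{y\ge2}\frac{(16\lambda b)^y}{y!}\lesssim\lambda^2\mathcal E\,(1+Lb\mathcal E)\lesssim\lambda^2\mathcal E ,$$
where the last step uses $b\le b_*$.

Adding the bound on $Q_1$ in each case proves (5) with $h=C_\tau\lambda^2L^2$. ∎
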